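# How far can a multistage plug-in bandwidth undersmooth?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adding pilot stages to a plug-in selector usually lowers the selected bandwidth. We determine how far below the exact MISE-optimal bandwidth it can fall, for the univariate Gaussian kernel density estimator with Gaussian-based pilot kernels of order $\nu$ and a normal reference. Uniformly over all square integrable densities, and with probability tending to one, a selector with a fixed number $\ell\ge1$ of stages undersmooths by a relative amount of order at most $n^{-\alpha_\ell}$. The exponent $\alpha_\ell$ is explicit and strictly decreasing in $\ell$, and it is attained by normal mixtures depending on $n$. For the customary two-stage rule it equals $56/225$. We also show that the worst-case relative undersmoothing among the first $L_n$ stages vanishes if and only if $L_n=o((\log n)^{\nu/5})$, and that the undersmoothing factor is uniformly bounded in probability if and only if $L_n=O((\log n)^{\nu/5})$.

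**Keywords:** Bandwidth selection, density estimation, maximal smoothing, pilot stages, plug-in rule.

**AMS Subject Classification:** Primary 62G07, Secondary 62G20.

## 1. Introduction

This paper answers a question suggested by the study of Chacón and Tenreiro (2008) on the number of pilot stages in plug-in bandwidth selection.

Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on the line. Write $\phi$ for the standard normal density and $\phi_h(x)=\phi(x/h)/h$. We consider the estimator $f_{nh}(x)=n^{-1}\sum_i\phi_h(x-X_i)$ and its risk $\mathrm{MISE}(h)=\mathbb E\int(f_{nh}-f)^2$. The risk has a minimizer (Chacón *et al.*, 2007), and $h_{\rm MISE}$ will denote any one of them. For smooth $f$ it is asymptotically equivalent to
$$h_0=c_1\psi_4^{-1/5}n^{-1/5},\qquad\text{where } c_1=(2\sqrt\pi)^{-1/5},\quad \psi_r=\int f^{(r)}f .$$

Plug-in selectors (Sheather and Jones, 1991) estimate $\psi_r$, for even $r$, by
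$$\hat\psi_r(g)=\frac1{n^2g^{r+1}}\sum_{i,j=1}^nG_\nu^{(r)}\Big(\frac{X_i-X_j}g\Big),\qquad G_\nu=\sum_{i=0}^{\nu/2-1}\frac{(-1)^i}{2^ii!}\phi^{(2i)}.$$
Here $G_\nu$ is the kernel of even order $\nu$ of Wand and Schucany (1990). The best $g$ for $\psi_r$ depends on $\psi_{r+\nu}$ (Jones and Sheather, 1991), which leads to a recursion. Put $r_j=4+(j-1)\nu$, $d_r=|G_\nu^{(r)}(0)|$ and $\lambda=|\int x^\nu G_\nu|/\nu!$. The $\ell$-stage rule starts from the value $T_{\ell+1}$ of $|\psi_{r_{\ell+1}}|$ at the $N(0,\hat\sigma^2)$ density. It then computes
$$g_j=\Big(\frac{d_{r_j}}{\lambda nT_{j+1}}\Big)^{1/(j\nu+5)},\qquad T_j=|\hat\psi_{r_j}(g_j)|,\qquad j=\ell,\dots,1,\tag{1}$$
and returns $\hat h_{{\rm PI},\ell}=c_1T_1^{-1/5}n^{-1/5}$. Throughout, $\hat\sigma$ is either the sample standard deviation, or the minimum of that and the sample interquartile range divided by $1.349$.

Park and Marron (1992) noted that further stages weaken the influence of the reference at the expense of more variability. This cost does not show in the classical rates. For a fixed, sufficiently smooth $f$ and $\nu=2$, one has $\hat h_{{\rm PI},\ell}/h_0-1=O_P(n^{-5/14})$ for every $\ell\ge2$ (Tenreiro, 2003).

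Chacón and Tenreiro (2008) proposed choosing $\ell$ by cross-validation, up to a maximum $L$. Their Lemma 1 shows that $\hat h_{{\rm PI},\ell}$ decreases with $\ell$ when the sample looks rougher than the reference. They also point out that every density is at least as rough as the beta reference of Terrell (1990). With that reference the procedure starts from the maximal smoothing bandwidth, an upper bound for $h_0$, and tends to move down from it. Does it remain an approximate upper bound for the optimal bandwidth, whatever the density? If so, with what error, and for how many stages?

The closest earlier results concern other procedures. Terrell's bound uses the data only through their scale. Donoho (1988) showed that functionals such as the asymptotically optimal bandwidth admit one-sided nonparametric confidence bounds, found by optimizing over a neighbourhood of the empirical distribution. Stone (1984) and Devroye and Lugosi (1996) obtained risk guarantees without smoothness for cross-validation and for a minimum distance selector, respectively. For plug-in rules, Loader (1999) documented a tendency to oversmooth in difficult problems, and Kabgani and Lotfian (2026) study a plug-in selector under weakened curvature assumptions. We know of no earlier comparison of $\hat h_{{\rm PI},\ell}$ with $h_{\rm MISE}$ that is uniform over all square integrable densities.

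Section 2 gives the exact order of the worst-case undersmoothing. Section 3 determines how many stages can be allowed. The proofs are collected in Section 4.

## 2. Worst-case undersmoothing of multistage plug-in selectors

Fix an even $\nu\ge2$. Let $\theta_0=1$ and, for $\ell\geq1$,
$$\theta_\ell=\prod_{j=1}^\ell\frac{j\nu}{j\nu+5},\qquad
\alpha_\ell=\begin{cases}2/7,&\nu=2,\ \ell=1,\\[2pt] \dfrac{49}{25}\,\theta_\ell,&\nu=2,\ \ell\ge2,\\[6pt] \dfrac{2\nu}{5(\nu-2)}\,\theta_\ell,&\nu\ge4.\end{cases}$$
Both sequences are strictly decreasing and of exact order $\ell^{-5/\nu}$. Table 1 lists the first exponents.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ |
|---|---|---|---|---|---|
| $\nu=2$ | 0.286 | 0.249 | 0.136 | 0.084 | 0.056 |
| $\nu=4$ | 0.356 | 0.219 | 0.154 | 0.118 | 0.094 |
| $\nu=6$ | 0.327 | 0.231 | 0.181 | 0.150 | 0.128 |

TABLE 1. *The exponents $\alpha_\ell$, rounded.*

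Our first result needs no derivatives, moments or boundedness of $f$.

**Theorem 1.** *There are constants $C,M>0$, depending only on $\nu$, with the following property. If $L\ge1$ and $\theta_L\log n\ge M$, then for every square integrable density $f$,*
$$\mathrm P\Big(\max_{1\le\ell\le L}\frac{h_{\rm MISE}}{\hat h_{{\rm PI},\ell}}\le1+Cn^{-\alpha_L}\Big)\ge1-Cn^{-1/45}.$$

The order $n^{-\alpha_L}$ cannot be improved anywhere in this range.

**Theorem 2.** *There are constants $c,C,M>0$, depending only on $\nu$, with the following property. If $\ell\ge1$ and $\theta_\ell\log n\ge M$, there is a mixture $f$ of at most $\ell+1$ normal densities, which may depend on $n$ and $\ell$, such that*
$$\mathrm P\Big(\frac{h_{\rm MISE}}{\hat h_{{\rm PI},\ell}}\ge1+cn^{-\alpha_\ell}\Big)\ge1-Cn^{-1/45}.$$
*Unless $(\nu,\ell)=(2,1)$, all the components can be centred at zero.*

For the usual rule, with $\nu=\ell=2$, the worst-case undersmoothing is thus of order $n^{-56/225}$. It is attained by a contaminated normal $(1-p)\phi+p\phi_s$, with $s$ of order $n^{-17/225}$ and $p$ of order $n^{-17/90}$. Each additional stage makes the order strictly worse, even among rules that share the same classical rate.

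The following heuristic explains the product $\theta_\ell$. A normal component of width $s$ and weight $s^{5/2}$ contributes a bounded amount to $\psi_4$, so it leaves $h_{\rm MISE}$ of order $n^{-1/5}$. Its contribution to $|\psi_r|$ is of order $s^{4-r}$. If its width matches the pilot bandwidth $g_{j+1}$, then (1) gives
$$n^{1/5}g_j\approx(n^{1/5}g_{j+1})^{j\nu/(j\nu+5)}.$$
One such component per stage reduces the ratio between the last pilot and the optimal bandwidth to $n^{\theta_\ell/5}$. We shall see that no density can reduce it further. The factor multiplying $\theta_\ell$ in $\alpha_\ell$ comes from balancing the error of $h_0$ as an approximation to $h_{\rm MISE}$ against the bias of $T_1$. For $\nu=2$ the diagonal terms of $\hat\psi_4$ cancel the leading bias, so that two stages take part in this balance.

## 3. How many stages can be allowed

Theorem 1 holds simultaneously for all $\ell\le L$. It therefore covers every data-based choice $\hat\ell\in\{1,\dots,L\}$, including the cross-validatory one in Theorem 3 of Chacón and Tenreiro (2008). Since its constants do not depend on $L$, we may let $L=L_n$ grow. Put
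$$U_n=\max_{1\le\ell\le L_n}\frac{h_{\rm MISE}}{\hat h_{{\rm PI},\ell}},\qquad \Lambda_n=\frac{L_n}{(\log n)^{\nu/5}}.$$

**Theorem 3.** *Let $L_n$ be positive integers, and take suprema over all square integrable densities.*

a) *$\sup_f\mathrm P(U_n>1+\epsilon)\to0$ for every $\epsilon>0$ if and only if $\Lambda_n\to0$.*

b) *$\lim_{x\to\infty}\limsup_{n}\sup_f\mathrm P(U_n>x)=0$ if and only if $\Lambda_n$ is bounded.*

c) *If $\Lambda_n\to\infty$, there are integers $\ell_n\le L_n$ and finite mixtures $f_n$ of centred normal densities under which*
$$\frac{h_{\rm MISE}}{\hat h_{{\rm PI},\ell_n}}\xrightarrow{P}\infty\qquad\text{and}\qquad\frac{\mathrm{MISE}(\hat h_{{\rm PI},\ell_n})}{\mathrm{MISE}(h_{\rm MISE})}\xrightarrow{P}\infty .$$

For Gaussian pilots the critical number of stages is thus of order $(\log n)^{2/5}$. Below that order no rule for choosing $\ell$ can undersmooth asymptotically. Above it some candidate can have arbitrarily poor risk, even for symmetric unimodal densities. We do not claim that cross-validation would select that candidate.

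Theorem 1 also holds with Terrell's beta reference, because that reference lowers $T_{\ell+1}$ and hence raises $\hat h_{{\rm PI},\ell}$. All our guarantees are one-sided and give no protection against oversmoothing. We have not evaluated the constants, so the results describe orders of magnitude and do not recommend an $L$ for a particular sample size.

## 4. Proofs

Constants $c,C>0$ may change from line to line. They depend only on $\nu$ unless a subscript indicates otherwise, and so do the constants implied by $\asymp$. All orders $r$ are even.

### 4.1. Preliminaries

Put $b=n^{-1/5}$. Let $\varphi_f$ and $\varphi_n$ be the true and empirical characteristic functions, and let $d\mu=|\varphi_f(t)|^2dt/(2\pi)$. The Fourier transform of $G_\nu$ is $q(u)=e^{-u^2/2}\sum_{i<\nu/2}(u^2/2)^i/i!$. It satisfies $q'(u)=-\nu\lambda u^{\nu-1}e^{-u^2/2}$ and
$$\max(1-\lambda u^\nu,e^{-u^2/2})\le q(u)\le e^{-c\min(u^\nu,u^2)}.\tag{2}$$
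Define
$$S_r(g)=\frac1{2\pi}\int t^rq(gt)|\varphi_n(t)|^2dt,\qquad Q_r(g)=\int t^rq(gt)\,d\mu,\qquad D_r(g)=\frac{d_rb^5}{g^{r+1}}.$$
Then $S_r(g)=|\hat\psi_r(g)|$ and
$$\mathbb ES_r(g)=(1-n^{-1})Q_r(g)+D_r(g).\tag{3}$$

For every sample, $S_r$ is decreasing in $g$. This is the observation behind Lemma 1 of Chacón and Tenreiro (2008). We use it repeatedly to replace random pilot bandwidths by deterministic ones.

Let $w_r=(r-1)!!$. Gaussian integration, after an integration by parts in the case of $d_r$, gives
$$d_r=\frac{\nu\lambda\,w_{r+\nu}}{\sqrt{2\pi}\,(r+1)},\qquad T_{\ell+1}=\frac{w_{r_{\ell+1}}}{\sqrt{2\pi}}(\sqrt2\hat\sigma)^{-\ell\nu-5}.\tag{4}$$
In particular $r^{-C}w_r\le d_r\le r^Cw_r$ for $r\ge4$. We also use $u^ie^{-u^2/2}\le 2^{i/2}(i/2)!\le w_{i+2}$ for even $i$.

The Fourier form of the risk (Watson and Leadbetter, 1963) is
$$\mathrm{MISE}(h)=\frac{c_1^5}{nh}+\int\big\{(1-e^{-h^2t^2/2})^2-n^{-1}e^{-h^2t^2}\big\}\,d\mu.\tag{5}$$
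With $W(u)=\int_1^2e^{-au^2/2}da$, differentiation yields
$$h^2\,\mathrm{MISE}'(h)=-(c_1b)^5+h^5\int t^4W(ht)\,d\mu+\frac{2h^3}n\int t^2e^{-h^2t^2}d\mu.\tag{6}$$

Both $h_{\rm MISE}$ and $\hat h_{{\rm PI},\ell}$ are scale equivariant. For upper bounds we may therefore assume that $f$ is *normalized*, meaning that $h_{\rm MISE}=c_1b$. In that case $(h_{\rm MISE}/\hat h_{{\rm PI},\ell})^5=T_1$.

**Lemma 1.** *Let $f$ be normalized. Then the measure $d\xi=t^4e^{-b^2t^2}d\mu$ has mass at most one, every interval of length $b$ has probability at most $3b$, and $\mathrm P(\hat\sigma<1/120)\le C/n$.*

*Proof:* The right side of (6) vanishes at $h=c_1b<b$, and $W(u)\ge e^{-u^2}$. This proves the first claim. By Fourier inversion and the Cauchy–Schwarz inequality,
$$(f*\phi_b)(x)\le\frac1\pi+\Big(\frac1{2\pi}\int_{|t|>1}t^{-4}dt\Big)^{1/2}<1.$$
Since $\phi(1/2)>1/3$, the second claim follows.

For large $n$, every interval of length $1/30$ thus has probability at most $1/5$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical and true distribution functions differ by at most $1/20$ with probability at least $1-2e^{-n/200}$. On that event every such interval contains less than a third of the sample. For either choice of $\hat\sigma$, some interval of length $4\hat\sigma$ contains at least a third of it. □

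**Lemma 2.** *Suppose that, for some $0<\beta\le g$, every interval of length $\beta$ has probability at most $3\beta$. Then, for $r\ge4$,*
$$\begin{aligned}\mathrm{Var}\,S_r(g)&\le\frac Cn\int t^{2r}(1+g^2t^2)q(gt)^2d\mu+r^CgD_r(g)^2\\ &\le r^{C}gD_r(g)\{Q_r(g)+D_r(g)\}.\end{aligned}$$

*Proof:* Let $H$ have Fourier transform $t^rq(gt)$, so that $S_r(g)=n^{-2}\sum_{i,j}H(X_i-X_j)$. The variance formula for $U$-statistics gives
$$\mathrm{Var}\,S_r(g)\le4n^{-1}\mathbb E(H*f)^2(X_1)+2n^{-2}\mathbb EH^2(X_1-X_2).$$
For a smooth function $V$ and an interval $I$ of length $\beta$,
$$\sup_IV^2\le\beta^{-1}\int_IV^2+2\int_I|VV'|\le2\beta^{-1}\int_I(V^2+\beta^2V'^2).$$
Summing over a partition of the line gives $\mathbb EV^2(X_1)\le6\int(V^2+g^2V'^2)$. Apply this to $H*f$ and to the translates of $H$, and use Plancherel's identity. Both inequalities now follow from $n^{-1}t^r(1+g^2t^2)q(gt)\le r^CgD_r(g)$. □

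### 4.2. Bounds for the pilot bandwidths

Given $L$, put
$$m=n^{\theta_L/5},\qquad a_j=e^\nu j,\qquad\gamma_j^\pm=b\,m^{1/\theta_{j-1}}a_j^{\pm B}\quad(j\ge1).$$
Here $B\ge2$ is a large constant, depending only on $\nu$, which is fixed by the next two proofs. The exponents $C$ in those proofs do not depend on $B$. Note that $a_j\ge r_{j+1}$ and $\gamma_{L+1}^\pm=a_{L+1}^{\pm B}$.

We have $(j\nu+5)/\theta_{j-1}=j\nu/\theta_j$ and
$$(j\nu+5)\log a_j-j\nu\log a_{j+1}\ge5\log a_j-\nu\ge4\log a_j.$$
Therefore
$$\Big(\frac{\gamma_j^-}b\Big)^{j\nu+5}\le a_j^{-4B}\Big(\frac{\gamma_{j+1}^-}b\Big)^{j\nu},\qquad\Big(\frac{\gamma_j^+}b\Big)^{j\nu+5}\ge a_j^{4B}\Big(\frac{\gamma_{j+1}^+}b\Big)^{j\nu}.\tag{7}$$
On the other hand, (1) and (4) give
$$a_j^{-C}\frac{w_{r_{j+1}}}{b^{j\nu}T_{j+1}}\le\Big(\frac{g_j}b\Big)^{j\nu+5}\le a_j^{C}\frac{w_{r_{j+1}}}{b^{j\nu}T_{j+1}}.\tag{8}$$

**Lemma 3.** *Let $f$ be normalized, and let $1\le k\le L$ be such that $\gamma_j^-\ge a_jb$ for all $j\ge k$. With probability at least $1-Cb$, the pilots of the $\ell$-stage rule satisfy $g_j\ge\gamma_j^-$ simultaneously for all $k\le j\le\ell\le L$.*

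*Proof:* Let $j\ge k$, $r=r_j$ and $g=\gamma_j^-\ge rb$. By Lemma 1,
$$Q_r(g)\le g^{4-r}\sup_uu^{r-4}q(u)e^{u^2/r}\le r^Cw_rg^{4-r},$$
where we used that $(1-2/r)^{-(r+\nu)/2}$ is bounded. Also $D_r(g)=d_rg^{4-r}(b/g)^5$. By Lemma 2 and Chebyshev's inequality,
$$S_r(g)\le r^Cw_rg^{4-r}\tag{9}$$
except with probability $b(b/g)^4\le ba_j^{-4}$. So, with probability at least $1-Cb$, inequality (9) holds for all $j\ge k$ and $\hat\sigma\ge1/120$.

Work on this event and fix $\ell$ with $k\le\ell\le L$. Since $\gamma_{\ell+1}^-\le a_{\ell+1}^{-B}\le1/120$, formula (4) gives
$$T_{j+1}\le a_j^Cw_{r_{j+1}}(\gamma_{j+1}^-)^{-j\nu}$$
for $j=\ell$. Whenever this inequality holds, (7) and (8) give $g_j\ge\gamma_j^-$, provided $B$ is large. If $j>k$, monotonicity and (9) then give the same inequality with $j-1$ in place of $j$. □

Since $1/\theta_{j-1}\asymp j^{5/\nu}$, the hypothesis of Lemma 3 holds with $k=1$ once $m$ is large. If $\log m$ is only bounded away from zero, it holds from some fixed $k$ onwards.

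The next lemma constructs the least favourable densities.

**Lemma 4.** *Let $1\le k\le\ell=L\le(\log n)^\nu$ and $\bar\gamma_j=\min(\gamma_j^+,3)$. Take any $s_k\in(0,1/2]$, put $s_j=\bar\gamma_j/r_j$ for $k<j\le\ell$, and let*
$$f=p_0\phi+\sum_{j=k}^\ell p_j\phi_{s_j},\qquad p_j=j^{-2}s_j^{5/2},\qquad p_0=1-\sum_{j=k}^\ell p_j.$$
*Then $f$ is a density, $f\le1$, and $\mathrm P(g_k>\gamma_k^+)\le Cb$. Writing $\Psi_r=\int t^rd\mu$, we have $\Psi_2\le C$ and $\Psi_4\asymp1$. If $k\le2$ and $s_k=\min_js_j$, then $c_rs_k^{4-r}\le\Psi_r\le C_rs_k^{4-r}$ for $r\ge4$.*

*Proof:* All $s_j$ are at most $1/2$, whence $p_0\ge1/2$ and $f\le1$. The upper bounds on $\Psi_r$ follow from Minkowski's inequality, which gives $\Psi_r^{1/2}\le C_r(1+\sum_jj^{-2}s_j^{2-r/2})$. The lower bounds follow because $\varphi_f$ is a sum of positive terms, any one of which may be retained.

For $k<j\le\ell$, put $r=r_j$ and $g=\bar\gamma_j$. Retaining the $j$th term and using (2),
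$$Q_r(g)\ge\frac{p_j^2}{2\pi}\int t^re^{-(1+2/r^2)g^2t^2/2}dt\ge r^{-C}w_rg^{4-r}.$$
As $f\le1$, Lemma 2 applies at every bandwidth. Together with (3), it gives, for all $r\ge4$ and $g>0$,
$$\mathrm P\Big(S_r(g)<\tfrac14\{Q_r(g)+D_r(g)\}\Big)\le\frac{r^CgD_r(g)}{Q_r(g)+D_r(g)}.\tag{10}$$
Hence $S_{r_j}(\bar\gamma_j)\ge r_j^{-C}w_{r_j}\bar\gamma_j^{4-r_j}$ for all $k<j\le\ell$, except with probability
$$b\sum_{k<j\le\ell}a_j^C(b/\bar\gamma_j)^4\le b\sum_{j\le\ell}a_j^C(a_j^{-4B}+b^4)\le Cb,$$
provided $B$ is large.

Since $\mathbb EX_1^2\le1$ and $\mathbb EX_1^4\le3$, we also have $\sqrt2\hat\sigma\le3=\bar\gamma_{\ell+1}$ except with probability $C/n$. By (4),
$$T_{j+1}\ge a_j^{-C}w_{r_{j+1}}\bar\gamma_{j+1}^{-j\nu}$$
then holds for $j=\ell$. Whenever it holds, (8) gives $(g_j/b)^{j\nu+5}\le a_j^C(\bar\gamma_{j+1}/b)^{j\nu}$. This implies $g_j\le\gamma_j^+$ by (7). It also implies $g_j\le3$, because $a_\ell^C\le n$ for large $n$. Thus $g_j\le\bar\gamma_j$, and monotonicity carries the induction down to $j=k$. Bounded values of $n$ are covered by enlarging $C$. □

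### 4.3. Proof of Theorem 1

Normalize $f$. By taking $M$ large we make $m$ as large as needed, and Lemma 3 applies with $k=1$. We work on its event and must show that $T_1\le1+Cn^{-\alpha_L}$ for all $\ell\le L$.

Put $\kappa=b^{-1/18}$, so that $\kappa^{-2}=n^{-1/45}$. Let $r\in\{4,6\}$, let $g\ge b$ and $\tau>0$ be deterministic, and write $u=gt$. Since $u^r(1+u^2)q(u)\le C\min(u^2,u^4)$, Lemma 2 gives
$$\mathrm{Var}\,S_r(g)\le CgD_r(g)\Big\{\int t^rq(u)\min(u^2,u^4)\,d\mu+D_r(g)\Big\}.$$
Apply Chebyshev's inequality and then $\sqrt{xy}\le\tau x+y/\tau$. With probability at least $1-\kappa^{-2}$,
$$S_r(g)\le\int t^rq(u)e^{\tau\min(u^2,u^4)}d\mu+D_r(g)\{1+C\kappa g^{1/2}+C\kappa^2g/\tau\}.\tag{11}$$
We shall use (11) at most three times, at bandwidths that do not depend on $\ell$.

*Case $\nu\ge4$.* Take $r=4$, $g=\gamma_1^-$, $\varepsilon=b/g\asymp1/m$ and $\tau=\varepsilon^2$. Then $T_1\le S_4(g)$. By Lemma 1 and (2), the integral in (11) is at most
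$$\sup_u\exp\{2\varepsilon^2u^2-c\min(u^\nu,u^2)\}\le1+C\varepsilon^{2\nu/(\nu-2)}.$$
The remaining term is at most $C(\varepsilon^5+b^{4/9}\varepsilon^{9/2}+b^{8/9}\varepsilon^2)$. Now $2\nu/(\nu-2)\le4$. Also $4\theta_L/(\nu-2)\le8/9$, so that $b^{8/9}\le C\varepsilon^{4/(\nu-2)}$. Hence $T_1\le1+C\varepsilon^{2\nu/(\nu-2)}\le1+Cn^{-\alpha_L}$.

*Case $\nu=2$, $L=1$.* Take $r=4$, $g=\gamma_1^-\asymp n^{-1/7}$ and $\tau=1/4$. The integral in (11) is at most one by Lemma 1, and the remaining term is at most $Cn^{-2/7}$.

*Case $\nu=2$, $L\ge2$.* The previous case covers $\ell=1$, so let $\ell\ge2$. Put
$$\gamma=\gamma_2^-,\qquad\eta=b/\gamma\asymp m^{-7/2},\qquad v=\gamma t,\qquad z=\min(v^2,1),\qquad Z=\int z\,d\xi\le1.$$
As $\theta_L\le8/63$, we have $\eta\ge b^{4/9}$ and $\kappa^2\gamma\le1$. Since $\eta^{14/5}\asymp n^{-\alpha_L}$, our goal is $T_1\le1+C\eta^{14/5}$.

Apply (11) with $r=6$ and $\tau=1/4$. Since $D_6(\gamma)=d_6\eta^7b^{-2}$ and $\eta$ is small,
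$$T_2\le S_6(\gamma)\le\bar T:=\int t^6e^{-v^2/4}d\mu+\eta^6b^{-2}.$$
Define the deterministic bandwidth $g$ by $D_4(g)=g^2\bar T/2$. Here $\lambda=1/2$, so (1) gives $g_1\ge g$. The ratio $\varepsilon=b/g$ satisfies $\varepsilon^7=b^2\bar T/(2d_4)$. Using $v^2e^{-v^2/4+\eta^2v^2}\le Cz$, we get
$$c\eta^6\le\varepsilon^7\le C(\eta^2Z+\eta^6).\tag{12}$$
Thus $\varepsilon$ and $\rho:=g^2/\gamma^2=\eta^2/\varepsilon^2$ are both at most $C\eta^{2/7}$. In particular $b\le g\le\gamma$.

Now apply (11) at $g$, with $r=4$ and $\tau=1/4$, and replace the leading $D_4(g)$ by $g^2\bar T/2$. This gives
$$T_1\le\int F\,d\xi+\rho\eta^4+Cb^{4/9}\varepsilon^{9/2},\tag{13}$$
where $u^2=\rho v^2$ and
$$F=e^{\varepsilon^2u^2}\Big\{e^{-u^2/2+\min(u^2,u^4)/4}+\frac{u^2}2e^{-v^2/4}\Big\}.$$
We claim that, when $\eta$ is small,
$$F\le1+2\eta^2z-\rho z^2/40.\tag{14}$$
Note that $\varepsilon^2u^2=\eta^2v^2$, and fix a small absolute constant $u_0>0$.

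* If $|v|\le1$, then $e^{-v^2/4}\le1-v^2/5$. The expression in braces is at most $1+Cu^4-u^2v^2/10\le1-\rho z^2/20$, and the factor before it is at most $1+2\eta^2z$.
* If $|v|>1$ and $|u|\le u_0$, then $e^{-v^2/4}\le4/5$. The expression in braces is at most $1-u^2/20$, so $F\le1-u^2/40\le1-\rho/40$.
* If $|u|>u_0$, then $F\le e^{-u^2/8}+\rho v^2e^{-v^2/8}\le e^{-u_0^2/8}+C\rho\le1-\rho/40$.

This proves (14). By Young's inequality, $b^{4/9}\varepsilon^{9/2}\le\eta\varepsilon^{9/2}\le\eta^{14/5}+\varepsilon^7$. Since $\xi$ has mass at most one, $\int z^2d\xi\ge Z^2$. Combining these facts with (12)–(14),
$$T_1\le1+\eta^2\Big(CZ-\frac{Z^2}{40\varepsilon^2}\Big)+C\eta^{14/5}.$$
If the middle term is positive, then $Z\le C\varepsilon^2$. In that case (12) forces $\varepsilon\le C\eta^{2/5}$, and the middle term is at most $C\eta^2\varepsilon^2\le C\eta^{14/5}$. □

### 4.4. Proof of Theorem 2

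Take $L=\ell$. For large $M$ the hypothesis implies $\ell\le(\log n)^\nu$. For any normal mixture, (2) and (3) give
$$\mathbb ES_r(g)\ge(1-n^{-1})\Psi_r-\lambda g^\nu\Psi_{r+\nu}+D_r(g).\tag{15}$$

Suppose first that $(\nu,\ell)\ne(2,1)$. Set $(k,\omega)=(1,\nu/(\nu-2))$ if $\nu\ge4$, and $(k,\omega)=(2,49/10)$ if $\nu=2$. Use the mixture of Lemma 4 with
$$s_k=s=Abm^\omega,\qquad\text{and put }\delta=b/s,\quad\text{so that }\delta^2=A^{-2}n^{-\alpha_\ell}.$$
The large constant $A$ is chosen first, and $M$ is then taken large in terms of $A$. In both cases $\omega<1/\theta_k$. Moreover $s\le Ab^{1-\omega\theta_k}$, while $s_j\ge\min(bm^{1/\theta_k},3/r_\ell)$ for $j>k$. Hence $s\le1/2$, and $s$ is the smallest width. So $\Psi_r\asymp s^{4-r}$ for the finitely many orders $r\ge4$ used below, and $h_0\asymp b$.

Insert $W(u)\le1-3u^2/4+u^4$ in (6). For $h\le2h_0$ we obtain
$$\frac{h^2\,\mathrm{MISE}'(h)}{(c_1b)^5}\le-1+\Big(\frac h{h_0}\Big)^5\Big(1-\frac{ch^2}{s^2}\Big)+Cb^3.$$
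Since $b^3\le b\delta^2$, the right side is negative for all $h\le h_0(1+c_0\delta^2)$, where $c_0>0$ does not depend on $A$. Therefore $h_{\rm MISE}\ge h_0(1+c_0\delta^2)$. As $h_0/\hat h_{{\rm PI},\ell}=(T_1/\Psi_4)^{1/5}$, it is enough to prove that
$$\mathrm P\big(T_1<\Psi_4-CA^{-1}\delta^2\big)\le C_Ab^{1/9}\tag{16}$$
and then to fix $A$ large. We use the following consequences of Lemma 2:
$$\mathrm{Var}\,S_4(g)\le Cb\{\delta^4+(b/g)^9\},\qquad\mathrm{Var}\,S_6(g)\le Cbs^{-4}\{\delta^4+\delta^{-4}(b/g)^{13}\}.$$
The factor $1-n^{-1}$ in (15) is harmless, because $n^{-1}\le b^3\delta^2$.

*Case $\nu\ge4$.* Let $g=\gamma_1^+\asymp bm$. By Lemma 4, $T_1\ge S_4(g)$ except with probability $Cb$. We have $g^\nu\Psi_{4+\nu}\asymp(m\delta)^\nu=A^{2-\nu}\delta^2$. Also $m^{-9}\le m^{-4\omega}=A^4\delta^4$, so $\mathrm{Var}\,S_4(g)\le C_Ab\delta^4$. Now (16) follows from (15) and Chebyshev's inequality.

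*Case $\nu=2$, $\ell\ge2$.* Let $\gamma=\gamma_2^+\asymp b(A\delta)^{-5/7}$ and $\zeta=A^{-10/7}\delta^{4/7}\asymp(\gamma/s)^2$. Then $\mathrm{Var}\,S_6(\gamma)\le C_Abs^{-4}\delta^4$. By Lemma 4, (15) and Chebyshev's inequality,
$$T_2\ge S_6(\gamma)\ge\bar T:=(1-C\zeta)\Psi_6$$
except with probability $C_Ab$. On this event $g_1\le g$, where $g$ solves $D_4(g)=g^2\bar T/2$. We have $g/s\asymp\delta^{5/7}$ and $b/g\asymp\delta^{2/7}$. Thus
$$\mathbb ES_4(g)\ge\Psi_4-C\zeta\delta^{10/7}-C/n\ge\Psi_4-CA^{-1}\delta^2,\qquad\mathrm{Var}\,S_4(g)\le Cb\delta^{18/7}.$$
A deviation of size $A^{-1}\delta^2$ therefore has probability at most $C_Ab\delta^{-10/7}\le C_Abm^7\le C_Ab^{1/9}$. This proves (16).

*Case $\nu=2$, $\ell=1$.* Let $f(x)=\{\phi(x-a)+\phi(x+a)\}/2$. Its variance is $1+a^2$, and $|\varphi_f(t)|^2=e^{-t^2}\cos^2(at)$. Uniformly in $x$ we have $\cos^2x-e^{-x^2}=-x^4/6+O(x^6)$. So we can fix a small $a>0$ for which $\Psi_6$ is strictly below its value at the normal density with the same variance.

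Then $T_2\ge\bar T:=\Psi_6+c$ except with probability $C/n$. On this event $g_1\le g$, where $D_4(g)=g^2\bar T/2$ and $g\asymp n^{-1/7}$. By (15) and Lemma 2,
$$\mathbb ES_4(g)\ge\Psi_4+cn^{-2/7},\qquad\mathrm{Var}\,S_4(g)\le Cn^{-5/7}.$$
Hence $h_0/\hat h_{{\rm PI},1}\ge1+cn^{-2/7}$ except with probability $Cn^{-1/7}$. Finally, (6) and $W\le1$ give $h_{\rm MISE}\ge h_0(1-Cb^3)$. □

### 4.5. Proof of Theorem 3

We use $\theta_{L_n}\log n\asymp\alpha_{L_n}\log n\asymp\Lambda_n^{-5/\nu}$.

*Part a).* If $\Lambda_n\to0$, apply Theorem 1. Otherwise, along a subsequence, $\ell_n=\lfloor\epsilon(\log n)^{\nu/5}\rfloor\le L_n$ for all small $\epsilon>0$. Fix $\epsilon$ so small that $\theta_{\ell_n}\log n\ge M$ for large $n$. Then $n^{-\alpha_{\ell_n}}$ stays away from zero, and Theorem 2 applies.

*Part b), sufficiency.* Normalize $f$. We first show that, for fixed $r\ge4$ and $0<\epsilon\le1$,
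$$\mathbb ES_r(\epsilon b)\le C_{r,\epsilon}\,b^{4-r}.\tag{17}$$
The term $D_r(\epsilon b)$ obeys this bound. By Lemma 1, so does the part of $Q_r(\epsilon b)$ coming from $|bt|\le1$. For the remaining part, $\mathrm{MISE}(c_1b)\le\mathrm{MISE}(\epsilon b/2)$ and (5) imply
$$\int\big\{(1-e^{-c_1^2b^2t^2/2})^2-(1-e^{-\epsilon^2b^2t^2/8})^2\big\}\,d\mu\le2b^4/\epsilon.$$
The integrand is nonnegative, because $c_1>1/2$. For $|bt|>1$ it is at least $c_\epsilon e^{-\epsilon^2b^2t^2/8}\ge c_{r,\epsilon}(bt)^rq(\epsilon bt)$. This proves (17).

If $\Lambda_n$ is bounded, then $\log m$ is bounded away from zero. Lemma 3 then applies with a fixed $k$, after replacing $L_n$ by $\max(L_n,k)$ if necessary. With probability tending to one, $g_k\ge b$ for all the rules with $k\le\ell\le L_n$. For the rules with $\ell<k$, Lemma 1 and (4) give $g_\ell\ge b$ with probability tending to one.

At most $k$ stages remain in each rule. By monotonicity, (17) and Markov's inequality, $b/g_j=O_P(1)$ implies $T_j=O_P(b^{4-r_j})$. For $j>1$, (8) then implies $b/g_{j-1}=O_P(1)$. These bounds are uniform in $f$. They also hold simultaneously in $\ell$, since $S_{r_j}(\epsilon b)$ does not depend on $\ell$. Hence $U_n^5=\max_\ell T_1=O_P(1)$, uniformly in $f$.

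*Part c).* Let $\ell_n=\min(L_n,\lfloor(\log n)^\nu\rfloor)$. Fix $k\ge2$ and use Lemma 4 with $\ell=\ell_n$ and $s_k=1/2$. Now $m\to1$, so $g_k\le2a_k^Bb$ with probability tending to one. Since $\Psi_2,\Psi_4\le C$, formulas (5) and (6) give
$$h_{\rm MISE}\ge cb,\qquad\mathrm{MISE}(h_{\rm MISE})\le\mathrm{MISE}(b)\le Cb^4,\tag{18}$$
with constants independent of $k$.

By (10), for fixed $r$ and deterministic $g\to0$, we have $S_r(g)\ge D_r(g)/4$ with probability tending to one. Take $r=r_{j+1}$. If $g_{j+1}\le g$, then on this event (1) and (4) give
$$g_j\le g\Big(\frac{4d_{r-\nu}}{\lambda d_r}\Big)^{1/(r+1)}\le g\,(C/r)^{1/(r+1)}.$$
Iterate from $j=k-1$ down to $j=1$. With probability tending to one, $g_1\le\epsilon_kb$, where
$$\epsilon_k=2a_k^B\prod_{j=2}^{k}(C/r_j)^{1/(r_j+1)}\le C\exp\{C\log k-c(\log k)^2\}.$$
One more application of (10) gives $T_1\ge D_4(\epsilon_kb)/4$, that is, $\hat h_{{\rm PI},\ell_n}\le C\epsilon_kb$.

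Since $\epsilon_k\to0$, letting $k=k_n\to\infty$ slowly enough produces mixtures $f_n$ under which $\hat h_{{\rm PI},\ell_n}/b\to0$ in probability. As $f_n\le1$, formula (5) gives $\mathrm{MISE}(h)\ge c_1^5/(nh)-1/n$. Both assertions now follow from (18).

*Part b), necessity.* If $\Lambda_n$ is unbounded, apply the proof of c) along a subsequence on which $\Lambda_n\to\infty$. □
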